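# How Far Breakpoint Search Extends: An Exact Algorithm and Lower Bounds for Block Subproblems under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The block coordinate descent method OBCD (Yuan, 2026) updates $k$ rows of an $n\times r$ Stiefel matrix by globally minimizing a nonsmooth function over the $k\times k$ orthogonal matrices. Yuan solves this subproblem for $k=2$ by searching $O(r)$ breakpoints, and assumes a solver for larger $k$. We study the cost of that assumption for fixed $k$. Let $d=k(k-1)/2$.

For the four penalties listed by Yuan, we show that $O(r^d)$ breakpoints always suffice.

Our main result is an unconditional query lower bound for the $\ell_0$ penalty with real inputs. Consider randomized algorithms that evaluate breakpoints and test signs of arbitrary polynomials in at most $s$ input columns, where $2\le s\le d+1$. They need $\Omega(r^{d+1-\lfloor s/2\rfloor})$ queries just to decide whether the identity is optimal. The exponent is exactly $d$ for $s=2$, and it is $(1-o(1))d$ for $s=o(k^2)$.

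For unrestricted algorithms and both $\ell_0$ and $\ell_1$, the subproblem can express polynomial equations with $o(k)$ multiplications in $(1-o(1))d$ variables that range over finite lists. Hence solving it, and testing block-$k$ stationarity, are W[1]-hard. The optimal running-time exponent is $(1-o(1))d$ under the Strong Exponential Time Hypothesis (SETH). A recent preprint claims to refute SETH; none of our other results uses it.

## 1 Introduction

Our starting point is the composite problem
$$\min_{X\in \mathrm{St}(n,r)} f(X)+h(X),\qquad \mathrm{St}(n,r)\triangleq\{X\in\mathbb R^{n\times r}: X^\top X=I\},\tag{1}$$
where $f$ is smooth and $h$ is entrywise separable. OBCD selects a set $B$ of $k$ rows and replaces $Z=X(B,:)$ by $VZ$. The matrix $V\in O(k)\triangleq\mathrm{St}(k,k)$ minimizes
$$\mathcal K(V;X,B)\triangleq\tfrac12\|V-I\|^2_{Q+\alpha I}+\langle V,[\nabla f(X)X^\top]_{BB}\rangle+h(VZ).\tag{2}$$
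Here $\alpha>0$, and $Q$ bounds the curvature of $f$ on the block. The point $X$ is *block-$k$ stationary*, or a BS$_k$-point, if $I$ minimizes (2) for every $B$.

Up to an additive constant, each step solves
$$\min_{V\in O(k)}\ \mathcal P(V)\triangleq\tfrac12\|V\|_{\tilde Q}^2+\langle V,P\rangle+h(VZ),\qquad Z\in\mathbb R^{k\times r}.\tag{3}$$
We call an instance *improvable* if $\mathcal P(V)<\mathcal P(I)$ for some $V$. We work under three assumptions.

- **(Asm-i)** The block size $k\ge2$ is fixed while $r$ grows. Hidden constants may depend on $k$.
- **(Asm-ii)** The penalty $h$ is a positive multiple of $\ell_0$, $\ell_1$ or capped $\ell_1$, or it is the indicator of nonnegativity. Each lower bound names its penalty.
- **(Asm-iii)** In running-time statements, the data are $b$-bit integers over a common $b$-bit denominator. In Section 3 they are real numbers.

### 1.1 Motivating Applications

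▶ **Larger blocks in OBCD.** Yuan's analysis covers every $k\ge 2$, provided that (3) can be solved exactly and efficiently. For nonzero $h$, a solver is given only for $k=2$, and Remark 2.4(b) of that paper leaves the general case unsettled. The cost of (3) determines how much of the BS$_k$ hierarchy is usable.

▶ **Sparse rotation.** With $\tilde Q=0$ and $P=0$, Problem (3) asks for an orthonormal basis in which the data are sparse, as in dictionary learning and factor rotation. Our algorithm covers this case. Our lower bounds have $\tilde Q=0$ but $P\neq0$.

### 1.2 Related Work

▶ **Exact low-dimensional steps.** Plane rotations are used by Shalit & Chechik (2014), by Yuan (2026), and for sparse factor rotation in arXiv:2612.27856. Markopoulos et al. (2014) enumerate sign patterns to maximize an $\ell_1$ norm in fixed dimension. Our algorithm applies the real algebraic methods of Basu et al. (1997; 2006).

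▶ **Query lower bounds.** Erickson (1999a) proved that detecting affine degeneracy among $N$ points of $\mathbb R^d$ takes $\Omega(N^d)$ sidedness queries. Erickson (1999b) proved that $D$-SUM takes $\Omega(N^{\lceil D/2\rceil})$ linear tests on $D$ inputs each. Ailon & Chazelle (2005) recast that argument using error-correcting codes.

We borrow their codes and quadratic perturbations. We extend the argument to tests of arbitrary degree and to optimization queries on $O(k)$. Such arguments need a restriction on the tests: with $2D$ inputs per test, $D$-SUM has decision trees of nearly linear depth (Kane et al., 2019).

▶ **Reductions in fixed dimension.** Chen (2020) packs Boolean vectors into integers by recursive Chinese remaindering. Saha et al. (2026) use class field towers to make this work in any superconstant dimension. Lemma A.3 is a higher-degree version of their idea.

▶ **Summary.** We know of no earlier bounds on how the exponent of $r$ in (3) depends on $k$. Known bounds for $d$-dimensional hyperplane arrangements do not apply directly. The group $O(k)$ is curved, each entry of $VZ$ sees only one row of $V$, and each column of $Z$ acts on all rows at once.

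### 1.3 Contributions and Notations

***(i)*** We solve (3) exactly for every fixed $k$, using $O(r^d)$ breakpoints (Section 2). ***(ii)*** For $\ell_0$, we prove a query lower bound that reaches this count (Section 3). ***(iii)*** For $\ell_0$ and $\ell_1$, we give reductions that apply to all algorithms (Section 4).

Throughout, $d\triangleq\binom k2=\dim O(k)$, $[k]\triangleq\{1,\dots,k\}$ and $x_+\triangleq\max(x,0)$. We write $\|V\|_Q^2\triangleq\mathrm{vec}(V)^\top Q\,\mathrm{vec}(V)$, and $\|\cdot\|_{\max}$ for the largest absolute entry.

## 2 The Proposed Breakpoint Search

Let $\mathcal H$ be the family of functions $V\mapsto(VZ)_{ij}$. For capped $\ell_1$, also include their shifts by plus and minus the cap.

A sign pattern $\pi$ of $\mathcal H$ defines a region $R_\pi\subseteq O(k)$. Its zeros define an affine subspace $L_\pi$. On $R_\pi$, the objective is either $+\infty$ or a quadratic polynomial $p_\pi$.

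> **Algorithm 1.**
>
> **(S1)** List the patterns $\pi$ that occur on $O(k)$ and have finite objective.
>
> **(S2)** For each $\pi$, form the set of local minimizers of $p_\pi$ on $O(k)\cap L_\pi$. Take one point from each connected component. These points are the *breakpoints*.
>
> **(S3)** Return a breakpoint with the least value of $\mathcal P$.

**Theorem 2.1.** (Proof in Appendix B) If (3) has a finite value, Algorithm 1 returns a global minimizer as a real algebraic point. It evaluates $O(r^d)$ breakpoints and runs in time $O(r^{d+1}\mathrm{poly}(b+\log r))$.

## 3 Query Complexity Analysis

We ask whether an adaptive search can skip most breakpoints. It is enough to consider *proximal instances*
$$\mathcal P(V)=\mu\|V-I\|_F^2+\|VZ\|_0,\qquad \mu>0.\tag{4}$$
Up to a constant, this is (3) with $\tilde Q=0$ and $P=-2\mu I$. These instances occur in OBCD already for $f=0$, since a small multiple of any $Z$ extends to a Stiefel matrix.

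For $T\subseteq[k]\times[r]$, let $V_T$ be the orthogonal matrix nearest to $I$ for which $VZ$ vanishes on $T$. Ties are broken lexicographically.

**Definition 3.1.** An *$s$-local breakpoint search* for given $k,r$ is a finite decision tree on real inputs $(\mu,Z)$ with two kinds of query.

- A *test* returns the sign of a real polynomial in $\mu$ and the entries of at most $s$ columns of $Z$. Its degree and coefficients are arbitrary.
- A *probe* names any set $T$. If $V_T$ does not exist or $\mu\|V_T-I\|_F^2>kr$, the answer is "discard", since no minimizer vanishes on $T$. Otherwise the probe returns the whole sign pattern of $V_TZ$. It also compares $\mathcal P(V_T)$ with $\mathcal P(I)$ and with the values of all earlier undiscarded probes.

A randomized search is a distribution over finitely many such trees, with error at most $1/3$ on each input.

Call an instance *regular* if some $V_T$ with $|T|\le d$ is a global minimizer. Probing all such sets decides improvability of regular instances with $O(r^d)$ queries.

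**Theorem 3.2.** (Proof in Appendix C) Fix $k\ge2$ and $2\le s\le d+1$. Every randomized $s$-local breakpoint search that decides improvability of regular proximal instances makes
$$\Omega\big(r^{\,d+1-\lfloor s/2\rfloor}\big)$$
queries in the worst case. In particular, for $s\le3$ the query complexity on regular instances is $\Theta(r^{k(k-1)/2})$.

**Remark 3.3.** ***(i)*** For $k=2,3,4,5$, the tight counts are $r$, $r^3$, $r^6$ and $r^{10}$. ***(ii)*** Arbitrary tests on $O(k)$ columns, such as determinants, lower the exponent by only $O(k)$. ***(iii)*** The choice $s=d+1$ allows any algebraic test on $d$ columns defining a breakpoint together with one more column. Even then the exponent exceeds $k(k-1)/4$. ***(iv)*** The hard inputs depend on the search, and their precision is not bounded. The theorem is not a time bound for arbitrary algorithms.

## 4 Hardness Analysis

We now drop the restriction on the algorithm.

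**Definition 4.1.** A *list equation* consists of nonempty finite lists $S_1,\dots,S_D\subset\mathbb Z$ and a polynomial $p(\theta)$ computed with $G$ multiplications. Each operand, and $p$ itself, is an integer affine form in $\theta$ and the earlier products. The equation is *solvable* if $p$ has a zero in $S_1\times\dots\times S_D$.

**Theorem 4.2.** (Proof in Appendix D.1) Let $m\ge2$, $G\geq0$, $k=m+3G+2$, and $h\in\{\|\cdot\|_0,\|\cdot\|_1\}$. Consider a list equation with at most $\binom m2$ lists of total size $N$, with $G$ multiplications and $b$-bit integers.

In time $O(N\,\mathrm{poly}(b+\log N))$, one can build an instance of (3) that is improvable exactly when the equation is solvable. It has $\tilde Q=0$, $r=N+O(1)$ and bit length $O(b+\log N)$.

For $G=o(k)$, almost all $d$ degrees of freedom of $V$ thus act as separate search variables.

**Corollary 4.3.** (Proof in Appendix D.2) For the $\ell_0$ and $\ell_1$ penalties, the following are W[1]-hard with parameter $k$:

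**(a)** deciding improvability of (3) with $\tilde Q=0$;

**(b)** deciding whether a given point is a BS$_k$-point of (1), for any fixed rational $\alpha>0$. Here $f$ is a convex separable quadratic, and $Q$ is the least multiple of $I$ that dominates the Hessian of $f$ with respect to $V$.

Let $\gamma_k$ be the infimum of the $\gamma\ge1$ for which improvability with $\tilde Q=0$ is decidable in time $O(r^\gamma\mathrm{poly}(b+\log r))$. Theorem 2.1 gives $\gamma_k\le d+1$. Let $\sigma_q$ be the infimum of the $\sigma$ for which $q$-SAT on $\nu$ variables is decidable in time $O(2^{\sigma\nu})$.

**Theorem 4.4.** (Proof in Appendix D.3) For both $\ell_0$ and $\ell_1$, and every $q\ge3$,
$$\liminf_{k\to\infty}\ \gamma_k\Big/\binom k2\ \ge\ \sigma_q .$$

**Remark 4.5.** SETH states that $\sigma_q\to1$, which would give $\gamma_k/\binom k2\to1$. The preprint arXiv:2612.34699 claims to refute even the Exponential Time Hypothesis. We have not verified that claim. If it is correct, Theorem 4.4 gives no information, while Theorems 2.1, 3.2 and 4.2 and Corollary 4.3 are unaffected.

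## 5 Conclusions

The OBCD subproblem is solvable in polynomial time for every fixed block size. For $\ell_0$, in the model of Section 3, the linear cost at $k=2$ is the first case of the sharp law $r^{k(k-1)/2}$. For $\ell_0$ and $\ell_1$, no algorithm has an exponent independent of $k$ unless FPT = W[1]. The exact query exponent for $s=d+1$ remains open when $k\ge3$, as do lower bounds for $P=0$.

# Appendix

Appendix A collects the tools. Appendices B, C and D prove the results of Sections 2, 3 and 4.

## A Technical Preliminaries and Relevant Lemmas

### A.1 Technical Preliminaries

We use four published results. The last three are needed only for Theorem 4.4.

**(F1)** On a fixed real variety of dimension $d$, any $N$ polynomials of bounded degree realize $O(N^d)$ sign patterns. These can be listed in time $N^{d+1}\mathrm{poly}(b+\log N)$. For a first-order formula of bounded size and degree, quantifier elimination and sampling of every connected component take time $\mathrm{poly}(b)$ (Basu et al., 1997; 2006).

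**(F2)** For $\eta>0$, a $q$-CNF on $\nu$ variables can be rewritten, in time $2^{\eta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\eta\nu}$ $q$-CNFs. In each of them, every variable occurs at most $\Delta(q,\eta)$ times (Impagliazzo et al., 2001; Impagliazzo & Paturi, 2001).

**(F3)** There are a prime $p_0$ and a constant $\delta_0$ with the following property. For every power of two $n$, some totally real field of degree $n$ has discriminant at most $\delta_0^n$, and $p_0$ splits completely in it. These are subfields of an infinite Golod–Shafarevich 2-tower; see Alon et al. (2026, Section 2.1).

**(F4)** For a lattice in $\mathbb R^n$, the covering radius times the minimum distance of the dual lattice is at most $n/2$ (Banaszczyk, 1993).

### A.2 Relevant Lemmas

We first build columns that constrain a single row of $V$. Let $K,R\ge1$, let $t>0$ be small, and put $\zeta=Kt^2$.

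Let $A\ge2$ bound $K$, $R$, $r$ and the coefficients and offsets below. Here and in Appendix D.1, $O(\cdot)$ hides a factor $A^{C}$, and "$t$ small" means $t\le A^{-C'}$. The constants $C,C'$ are computable from $k$.

For $i\ne j$, define
$$\tilde x_{ij}\triangleq V_{ij}+\zeta\sum_{l\ne i,j}V_{il},\qquad x_{ij}\triangleq\tilde x_{ij}/V_{ii}.$$
A *form of row $i$* is a function $y=\sum_{j\ne i}(c_j+tc'_j)x_{ij}$. Here $c,c'$ are integer vectors, $c\neq0$, and either $c\ge0$ or $c\le0$. For a real *offset* $\xi$, define the column $z=z(y,\xi)$ by
$$z_i=-t^2\xi,\qquad z_l=(1-\zeta)(c_l+tc'_l)+\zeta\sum_{j\neq i}(c_j+tc_j')\quad(l\ne i).$$
Then $(Vz)_i=V_{ii}(y-t^2\xi)$.

For small $t$, we have $\|z\|_1\le2\|c\|_1$ and $|z_l|\ge\zeta\|c\|_1/2$ for $l\ne i$. Indeed, if $c_l=c_l'=0$, then $|z_l|=\zeta(\|c\|_1+O(t))$. Otherwise $|z_l|\ge t-O(t^2)$. It follows that on
$$\mathcal N\triangleq\{V\in O(k):\|V-I\|_{\max}\le\zeta/8\}$$
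the other rows are unaffected:
$$\mathrm{sign}\,(Vz)_l=\mathrm{sign}\,z_l\ne0\qquad(l\ne i).\tag{5}$$
A *padding column* $z$ has entries in $\{1,2\}$. For such a column, $Vz$ has no zero on $\mathcal N$.

**Lemma A.1.** Consider $J$ constraints $y_l\in t^2S_l$, with forms $y_l$ and finite sets $S_l\subset\mathbb R$. Let $Z$ consist of the columns $z(y_l,\xi)$, $\xi\in S_l$, and possibly padding columns. Put $K=8krR$ and $\mu=(Rt^2)^{-2}$.

**(a)** Outside $\mathcal N$, we have $\mu\|V-I\|_F^2>kr$. On $\mathcal N$, the matrix $VZ$ has one zero per satisfied constraint and no others.

**(b)** Suppose that $I$ satisfies exactly $J-1$ constraints. Then (4) is improvable if and only if some $V$ with $\|V-I\|_F<Rt^2$ satisfies all $J$.

*Proof.* Outside $\mathcal N$, the proximal term exceeds $(K/(8R))^2\ge kr$. The rest of (a) follows from (5). By (a), an improving $V$ lies in $\mathcal N$, gains exactly one zero, and has proximal term below $1$. The converse is immediate. ∎

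A *hinge* is a function $((Vz)_i)_+$, where $z=z(y,\xi)$, $y$ is a form of row $i$, and $\xi\ge0$. It vanishes at $I$, and it equals $V_{ii}(y-t^2\xi)_+$ when $V_{ii}>0$.

**Lemma A.2.** Let $K\ge8R$. Let $\mathcal J(V)$ be a positive combination of hinges minus $t^{-4}\sum_i\beta_i(1-V_{ii})$, where $0\le\beta_i=O(1)$. There is an explicit instance $\mathcal P(V)=\langle V,P\rangle+\|VZ\|_1$, with one column per hinge and $4k(k-1)$ further columns, such that:

**(a)** It is improvable if $\mathcal J(V)\le-1/4$ for some $V$ with $\|V-I\|_{\max}\le Rt^2$.

**(b)** It is not improvable if $\mathcal J(V)\ge-O(t)$ whenever $\|V-I\|_{\max}\le4Rt^2$.

**(c)** $Z$ has rank $k$, and $P=-SZ^\top+t^{-4}\mathrm{Diag}(\beta)$ with $S\in\partial\|Z\|_1$.

*Proof.* Put $\vartheta=1/(16k^2R)$, and add hinges to obtain
$$\mathcal J'=\mathcal J+\vartheta t^{-2}\sum_{i\ne j}|\tilde x_{ij}|+t^{-7}\sum_{i\ne j}\sum_\pm(\pm\tilde x_{ij}-2Rt^2V_{ii})_+ .$$
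For each term $\omega((Vz)_i)_+$ of $\mathcal J'$, give $Z$ the column $\omega z/2$. Give $S$ the column with entry $-1$ in row $i$ and $\mathrm{sign}\,z_l$ in each row $l\ne i$. Define $P$ by (c).

Since $|x|+x=2x_+$, we have $\mathcal P(V)-\mathcal P(I)\ge\mathcal J'(V)$. By (5), equality holds on $\mathcal N$. The two columns for $\pm\tilde x_{ij}$ in the last sum add up to a nonzero multiple of the $i$-th unit vector, so $Z$ has rank $k$.

**Part (a).** At the given $V\in\mathcal N$, the last sum vanishes and the middle term is at most $1/8$. Hence $\mathcal J'(V)<0$.

**Part (b).** Suppose that $\mathcal J'(V)<0$. The subtracted term is $O(t^{-4})$, so
$$|\tilde x_{ij}|\le2Rt^2V_{ii}+O(t^3).$$
This gives $V_{ii}\ge-O(t)$ and $\varrho\triangleq t^{-2}\max_{i\ne j}|V_{ij}|\le3R$. Thus $V_{ii}>0$ and $1-V_{ii}\le kt^4\varrho^2$.

The middle term is at least $\vartheta\varrho/2$. With $C=1+k\sum_i\beta_i$, we get $0>\vartheta\varrho/2-C\varrho^2$, so $\varrho>\vartheta/(2C)$. The hypothesis now gives $\mathcal J'(V)\ge\vartheta^2/(4C)-O(t)>0$, a contradiction. ∎

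**Lemma A.3.** Fix $q\ge1$ and $L\ge2$. For large $M$, there are maps $\mathrm{Enc}:\{0,1\}^M\to\mathbb Z\cap[0,L^{C_qM}]$ and $\mathrm{Dec}:\mathbb Z\to\mathbb Z^M$ such that
$$\mathrm{Dec}\Big(\sum_{i=1}^L\prod_{j=1}^q\mathrm{Enc}(a_{ij})\Big)=\sum_{i=1}^L\prod_{j=1}^qa_{ij}\qquad\text{for all }a_{ij}\in\{0,1\}^M.$$
Products of vectors are entrywise, and $C_q$ depends only on $q$. Both maps take polynomial time after $2^{o(M)}$ preprocessing.

*Proof.* Call a sum of $L$ products of $q$ factors an *expression*. Let $n$ be a power of two with $\frac14\log_2M<n\le\frac12\log_2M$. We first encode $\{0,1\}^n$.

Let $\mathcal O$ be the ring of integers of the field in (F3), embedded in $\mathbb R^n$ by its conjugates. Its dual lattice is the inverse different, whose nonzero elements have absolute norm at least $\delta_0^{-n}$. By the AM–GM inequality, they have length at least $\sqrt n/\delta_0$. By (F4), the covering radius of $\mathcal O$ is at most $\delta_0\sqrt n$.

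Let $p_1$ be the least power of $p_0$ above $L$. Complete splitting gives $\mathcal O/p_1\mathcal O\cong(\mathbb Z/p_1\mathbb Z)^n$. Hence each $a\in\{0,1\}^n$ has a representative $\alpha_a\in\mathcal O$ whose conjugates have mean square at most $H^2$, where $H=p_1\delta_0$.

Take two expressions with different vector values. These values have entries in $[0,L]$, so the corresponding values in $\mathcal O$ differ by some $\beta\ne0$. For an embedding $\iota$, let $T_\iota$ be $1$ plus the sum of $\iota(\alpha)^2$ over the $2Lq$ factors $\alpha$. Then $|\iota(\beta)|\le2LT_\iota^{q/2}$, and the mean of the $T_\iota$ is at most $1+2LqH^2$. Since $\prod_\iota|\iota(\beta)|\ge1$, the AM–GM inequality gives, in one fixed embedding,
$$|\beta|\ge U^{-n},\qquad U\triangleq2L(1+2LqH^2)^{q/2}.$$

Put $E(a)=\lfloor J\alpha_a\rfloor$, where $J=\lceil4Lq(\sqrt nH+1)^qU^n\rceil$. Replacing each $\alpha_a$ by $E(a)/J$ changes an expression by at most $U^{-n}/4$. So the integer value of an expression in $E$ determines its vector value. Also $|E(a)|\le L^{O_q(n)}$. A map with these two properties, and its decoding table, can be found by exhaustive search in time $2^{O(\sqrt M\log M)}$.

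Finally, split the $M$ coordinates into $\lceil M/n\rceil\le2^{4n}$ blocks. Give each block its own prime, larger than twice the absolute value of every expression in $E$. By Chebyshev's estimate, primes of size $L^{O_q(n)}$ suffice. Let $\mathrm{Enc}(a)$ be the least nonnegative integer congruent to $E$ of each block modulo that block's prime. To decode, reduce modulo each prime and use the table. ∎

## B Proof for Section 2

*Proof of Theorem 2.1.* By (F1), there are $O(r^d)$ patterns. Each $L_\pi$ is described by at most $k^2$ equations, so the set in (S2) has a first-order description of bounded size. Each pattern thus gives $O(1)$ breakpoints of bounded algebraic degree. Forming $p_\pi$ and $L_\pi$, and evaluating a breakpoint, take $O(r)$ operations. This proves the two bounds.

A minimizer exists because $\mathcal P$ is lower semicontinuous. Choose a minimizer $V^*$ at which the most functions of $\mathcal H$ vanish, and let $\pi$ be its pattern. The set $R_\pi$ is open in $O(k)\cap L_\pi$, so $V^*$ is a local minimizer of $p_\pi$ there. Let $C$ be its component in (S2).

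A function on a second countable space has only countably many local minimum values. Hence the connected set $p_\pi(C)$ is a point, and all points of $C\cap R_\pi$ are global minimizers.

A limit of such points outside $R_\pi$ would be a minimizer with more zeros, which is impossible. So $C\cap R_\pi$ is both open and closed in $C$. Therefore $C\subseteq R_\pi$, and the point sampled from $C$ is a global minimizer. ∎

## C Proof for Section 3

We construct one unimprovable instance and many improvable ones. We then show that each query separates at most one of the improvable instances from the unimprovable one.

Put $D=d+1$ and $\rho=\lfloor s/2\rfloor\ge1$. Let $N$ be the largest integer with $D(2N+1)+d\le r$.

### C.1 A Chain of Forms

Order the pairs $e_1,\dots,e_d$ of $[k]$ so that consecutive pairs intersect. For example, follow the pairs of $[j]$ by $\{j,j+1\},\{j-1,j+1\},\dots,\{1,j+1\}$. Define $D$ forms:

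- $y_1=x_{ij}$, where $e_1=\{i,j\}$;
- $y_l=\pm(x_{ij}+x_{ij'})$ for $2\le l\le d$, where $e_{l-1}=\{i,j\}$ and $e_l=\{i,j'\}$;
- $y_D=\pm x_{ij}$, where $e_d=\{i,j\}$.

Let $Y_l(\Omega)$ be the result of substituting a skew-symmetric matrix $\Omega$ for $x$. Each pair occurs in exactly two consecutive forms, so we can choose the signs to make $\sum_lY_l=0$. The forms $Y_1,\dots,Y_d$ are triangular. Hence any $d$ of the $Y_l$ are independent.

All offsets below satisfy $|\xi|\le N+3$. Choose $R$ so that any $d$ or fewer equations $Y_l(\Omega)=\xi_l$, with distinct $l$, have a solution of norm at most $R-1$. Take $K$ and $\mu$ as in Lemma A.1.

Write $V=\exp(t^2\Omega)$. For $V\in\mathcal N$, the matrix $\Omega$ lies in a ball that does not depend on $t$. On that ball, $t^{-2}y_l=Y_l+O(t^2)$ in the $C^1$ norm. This and the inverse function theorem give two facts for small $t$.

- **(G1)** Any $d$ equations $y_l=t^2\xi_l$ with distinct $l$ have a unique solution in $\mathcal N$. For $d$ or fewer equations, the least value of $\mu\|V-I\|_F^2$ is $q(\xi)+o(1)<1$. Here $R^2q(\xi)$ is the least squared norm of a solution of the linear system, so $q$ is a positive definite quadratic form.
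- **(G2)** If all $D$ equations hold at a point of $\mathcal N$, then $\sum_l\xi_l=O(t^2)$.

### C.2 The Hard Instances

Let $\mathcal C\subset\mathbb R^D$ consist of the values at $1,\dots,D$ of the polynomials of degree less than $D-\rho$. A nonzero vector of $\mathcal C$ has more than $\rho$ nonzero entries. Therefore $\mathcal C^\perp$ projects onto any $\rho$ coordinates.

Put $\mathcal A=\mathcal C\cap\{-N,\dots,N\}^D$. Counting polynomials with small integer coefficients gives $|\mathcal A|=\Omega(N^{D-\rho})$.

Fix a randomized search. We choose, **in this order**:

1. a generic $(u,v)\in\mathbf 1^\perp\times\mathcal C^\perp$ with entries in $[-1,1]$;
2. a small $\varepsilon>0$;
3. a small $t>0$.

Here "generic" means outside a null set. The search has finitely many queries, so only finitely many conditions arise at each stage.

List $l$ has one *main* column $z(y_l,\xi_{l,a})$ for each $a\in\{-N,\dots,N\}$. Each list $l\le d$ also has a *dummy* column $z(y_l,0)$. Padding columns bring the total to $r$. The instance $Z^\circ$ and the instances $Z^\tau$, $\tau\in\mathcal A$, have offsets
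$$\xi^\circ_{l,a}=u_l+v_la+\varepsilon(a^2+1),\qquad \xi^\tau_{l,a}=u_l+v_la+\varepsilon(a-\tau_l)^2+\delta_\tau\mathbb 1[l=D].$$

To define $\delta_\tau$, solve $y_l=t^2\xi^\tau_{l,\tau_l}$ for $l\le d$ by (G1). Then choose $\delta_\tau$ so that the $D$-th equation also holds. Since $\sum_l(u_l+v_l\tau_l)=0$, (G2) gives $\delta_\tau=O(t^2)$.

The main offsets in each list are distinct and nonzero. So $I$ satisfies exactly $D-1$ constraints. Now pick one column from each list and sum the offsets.

- If a dummy is picked, the sum involves a nonempty proper subset of the $u_l$. It is bounded away from zero by genericity.
- If the main columns $a=(a_1,\dots,a_D)\notin\mathcal C$ are picked, the sum is $v\cdot a+O(\varepsilon)$. This is also bounded away from zero.
- If $a\in\mathcal C$, the sum is $\varepsilon(\|a\|^2+D)$ on $Z^\circ$ and $\varepsilon\|a-\tau\|^2+\delta_\tau$ on $Z^\tau$.

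By (G2), all $D$ equations can hold on $\mathcal N$ only for the tuple $\tau$ on $Z^\tau$. Lemma A.1 shows that $Z^\circ$ is unimprovable and that each $Z^\tau$ is improvable. All these instances are regular: take $T=\emptyset$ for $Z^\circ$, and the entries of the first $d$ columns of $\tau$ for $Z^\tau$.

### C.3 Indistinguishability

Call a set $\Gamma$ of main columns *good* if it is of one of two types:

1. It misses some list, and it meets at most $\rho$ lists more than once.
2. It meets every list exactly once.

**Lemma C.1.** Let $\Gamma$ be good, and let $g$ be a fixed polynomial in $t$ and the offsets of $\Gamma$. With the parameters chosen as above, $g$ has the same sign on $Z^\circ$ and $Z^\tau$, unless $\Gamma$ is the tuple $\tau$.

*Proof.* **Type 1.** On every instance, $\xi_{l,a}=u_l'+v_l'a+\varepsilon a^2$ with $u'=u+O(\varepsilon)$ and $v'=v+O(\varepsilon)$. Let $\omega$ collect the offset from each list met once, and the pair $(u_l',v_l')$ from each list met more often. Then $g$ becomes a polynomial in $(t,\varepsilon,\omega)$. This polynomial is the same for all instances.

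Moreover $\omega=\omega_0(u,v)+O(\varepsilon)$, where $\omega_0$ is linear. The map $\omega_0$ is surjective, because any $\rho$ coordinates of $v$ and any $d$ coordinates of $u$ are free.

If the polynomial is zero, there is nothing to prove. Otherwise take its lowest power of $t$, and within that its lowest power of $\varepsilon$. Let $g_0(\omega)$ be the coefficient. By surjectivity and genericity, $g_0(\omega_0(u,v))\ne0$. For small $\varepsilon$, and then small $t$, this number gives the sign of $g$ on every instance.

**Type 2.** Let $a$ be the tuple. If $a\notin\mathcal C$, the map $(u,v)\mapsto(u_l+v_la_l)_l$ is onto $\mathbb R^D$, and the same argument applies.

If $a\in\mathcal C$, let $\omega$ be the first $d$ offsets, and let $\varepsilon'$ be the sum of all $D$ offsets. Then $g$ is a polynomial in $(t,\varepsilon',\omega)$. On $Z^\circ$, and on $Z^\tau$ for $\tau\ne a$, we have $\varepsilon/2\le\varepsilon'=O(\varepsilon)$. The same argument applies with $\varepsilon'$ in place of $\varepsilon$. ∎

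By quantifier elimination, Lemma C.1 extends to every semialgebraic predicate of $t$ and the offsets of $\Gamma$.

### C.4 Proof of Theorem 3.2

Follow the path of one tree on $Z^\circ$. We assign to each query at most one *exception* $\tau\in\mathcal A$, and show that every other $Z^\tau$ follows the same path.

**Tests.** After clearing the denominator of $\mu$, a test is a polynomial in $t$ and at most $s\le D$ main offsets. Such a set of columns is good. The exception is the tuple that these columns form, if any.

**Discarded probes.** Suppose that $T$ contains an entry of a padding column, an entry outside its column's own row, or two columns of one list. By Lemma A.1(a), it is discarded on every instance.

Otherwise $T$ picks at most one column per list. If $|T|=D$, it is discarded unless the instance is $Z^\tau$ and $T$ is the tuple $\tau$. That $\tau$ is the exception.

**Sign patterns.** If $|T|\le d$, then $T$ is never discarded, by (G1). The sign of $(V_TZ)_{ij}$ is a semialgebraic function of $t$ and the main offsets among $T$ and column $j$. This set of columns is good.

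It can be a tuple $\tau$ only if $T$ consists of $d$ columns of $\tau$. Two members of $\mathcal C$ differ in at least two places, so there is at most one such $\tau$. It is the exception.

**Comparisons.** Consider undiscarded probes $T,T'$, and regard $I$ as $V_\emptyset$. Outside their exceptions, both sign patterns agree with those on $Z^\circ$. The comparison is therefore the sign of
$$\mu\|V_T-I\|_F^2-\mu\|V_{T'}-I\|_F^2-j\tag{6}$$
for a fixed integer $j$.

By (G1), the first term is $q_T(u,v)+O(\varepsilon)+o(1)$. Here $q_T$ is a positive definite quadratic form in the linear functions $u_l+v_la_l$ of the main columns of $T$. If $q_T\ne q_{T'}$ as functions on $\mathbf 1^\perp\times\mathcal C^\perp$, their difference is generically not an integer. Then (6) has the same sign on all instances.

Suppose instead that $q_T=q_{T'}$. The two forms have the same kernel, so the two families of linear functions span the same space. Set $v=0$, and recall that any $d$ of the $u_l$ are independent. It follows that the main columns of $T$ and $T'$ either come from the same lists or each come from $d$ lists.

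For a list $l$ common to both, express $u_l+v_la'_l$ in the family of $T$. Setting $v=0$ shows that the combination is $u_l+v_la_l$ itself. Since $v_l$ is not identically zero, $a_l'=a_l$.

So the main columns of $T\cup T'$ meet each list at most once. They form a full tuple only if $T$ contains $d$ of them. By Lemma C.1, the comparison has no exception other than that of $T$.

**Counting.** A path with $L$ queries is thus followed by all but $L$ of the instances $Z^\tau$. For every $\tau$, the acceptance probabilities on $Z^\tau$ and $Z^\circ$ differ by at least $1/3$. Averaging over $\tau$ gives
$$\mathbb E L\ge|\mathcal A|/3=\Omega\big(r^{d+1-\lfloor s/2\rfloor}\big).\qquad∎$$

## D Proof for Section 4

### D.1 Proof of Theorem 4.2

Near $I$, orthogonality gives $V_{ji}\approx-V_{ij}$, which passes a number from row $i$ to row $j$. Its second-order term multiplies two numbers. We use three scales to keep these effects apart.

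**Step 1: Normalization.** Add lists $\{0\}$ so that the lists $S_e$ are indexed by the pairs $e\subseteq[m]$. Translate each list so that it contains $0$. Expand the constants out of all products. The question becomes whether $p(\theta)=p_*$, where $p$ and all operands are linear forms in $\theta$ and the earlier products.

If $p_*=0$, the equation is solvable, and we replace it by a fixed solvable one with $p_*=1$. After a change of sign, we may assume $p_*\ge1$.

Let the integer $R_0\ge p_*$ bound the absolute values of all $\theta_e$ and all operands on $\prod_eS_e$. Put $R=2kR_0$ and $K=8krR$. The final number $r$ of columns will not depend on $K$ or $t$.

**Step 2: Layout.** Rows $1,\dots,m$ come first. Each multiplication $g$ then receives three consecutive rows $g_1<g_2<g_3$. Two output rows $o_1<o_2$ come last. Define symmetric exponents:

- $\kappa_{ij}=2$ for pairs within $[m]$, and for $\{g_1,g_3\}$, $\{g_2,g_3\}$ and $\{o_1,o_2\}$;
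- $\kappa_{ij}=4$ for $\{g_1,g_2\}$;
- $\kappa_{ij}=3$ otherwise.

Put $w_{ij}=t^{-\kappa_{ij}}V_{ij}/V_{ii}$ and $\hat w_{ij}=t^{-\kappa_{ij}}x_{ij}$. For $e=\{i<j\}\subseteq[m]$, row $i$ *owns* the signal $\theta_e\triangleq\hat w_{ij}$. Row $g_2$ owns the signal $\eta_g\triangleq\hat w_{g_2g_1}$.

Let $\Lambda_{g_1},\Lambda_{g_2}$ be the operands of $g$. Replace each product, in order, by
$$K(\Lambda_{g_1}+\Lambda_{g_2})-\eta_g.$$
Every operand becomes an integer linear form in signals owned by earlier rows. So does $\Lambda_{o_1}\triangleq ap$. The integers $a$ and $a_0$ are fixed in Steps 4 and 5.

Call $j\in\{g_1,g_2,o_1\}$ a *receiver*, with partner $j^*=g_3,g_3,o_2$ respectively. Let $\Lambda_{ij}$ be the part of $\Lambda_j$ owned by row $i$. Put $\Lambda_{ij}=0$ if $j$ is not a receiver. We impose
$$\begin{aligned}
\hat w_{ij}&=\Lambda_{ij}&&(i<j,\ \kappa_{ij}=3),\\
\hat w_{jj^*}&=-\textstyle\sum_{i<j,\ \kappa_{ij}=3}\hat w_{ji}-a_0\mathbb 1[j=o_1]&&(j\text{ a receiver}),\\
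\hat w_{g_1g_2}&=0&&(\text{every } g).
\end{aligned}\tag{7}$$
Each equation involves one row and at most two consecutive scales. At its finest scale, it has either one term or only coefficients $+1$. After multiplication by a power of $t$, it therefore reads $y=t^2\xi$ for a form $y$. The offset is $\xi=0$, except that $\xi=-ta_0$ for the receiver $o_1$.

**Step 3: Simulation.** We prove two claims.

- **(C1)** For each $\theta\in\prod_eS_e$, some $V$ satisfies (7) and has signals $\theta$. It has $w=O(1)$ and $\hat w_{o_1o_2}=ap(\theta)-a_0+O(t)$. If $|ap(\theta)-a_0|\le R_0$, then $\|V-I\|_F<Rt^2$.
- **(C2)** Suppose that $\|V-I\|_{\max}=O(t^2)$ and that (7) holds up to errors $O(t)$. Then $w=O(1)$ and $\hat w_{o_1o_2}=ap(\theta(V))-a_0+O(t)$.

Orthogonality of rows $i$ and $j$ reads
$$w_{ij}+w_{ji}+\sum_{l\ne i,j}t^{\kappa_{il}+\kappa_{jl}-\kappa_{ij}}w_{il}w_{jl}=0.\tag{8}$$
Let $\Phi(w,t)\in\mathbb R^{2d}$ collect the left sides of (8), the signals $\theta_e$, and the errors in (7). This map is polynomial, so we can write $\Phi=\Phi_0(w)+t\Psi(w,t)$.

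At $t=0$, we have $\hat w_{ij}=w_{ij}$, and (8) says $w_{ji}=-w_{ij}$. The only exceptions are the pairs $\{g_1,g_2\}$, for which
$$\hat w_{g_1g_2}=w_{g_1g_2}+Kw_{g_1g_3},\qquad \eta_g=w_{g_2g_1}+Kw_{g_2g_3},$$
and (8) says $w_{g_1g_2}+w_{g_2g_1}=-w_{g_1g_3}w_{g_2g_3}$.

Order the unknowns as follows. First take the entries within $[m]$. Then treat each gate in turn, and finally the output rows. For each, take the entries joining it to earlier rows, then the receiver–partner entries, then (for a gate) $w_{g_1g_2}$ and $w_{g_2g_1}$.

In this order, each component of $\Phi_0$ is one new unknown plus a polynomial in earlier ones. Hence $\Phi_0$ has a polynomial inverse, with bounded degree and coefficients $O(1)$.

The solution of $\Phi_0(w)=(0,\theta,0)$ satisfies
$$w_{jj^*}=\Lambda_j-a_0\mathbb 1[j=o_1],\qquad\eta_g=K(\Lambda_{g_1}+\Lambda_{g_2})-\Lambda_{g_1}\Lambda_{g_2}.$$
By induction on $g$, it evaluates all operands and $p$ correctly.

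For (C1), put $v_0=(0,\theta,0)$. For small $t$, the map $v\mapsto-t\Psi(\Phi_0^{-1}(v_0+v),t)$ sends $[-1,1]^{2d}$ into itself. A Brouwer fixed point gives $w=\Phi_0^{-1}(v_0)+O(t)$ with $\Phi(w,t)=v_0$. By (8), the matrix with unit diagonal and entries $t^{\kappa_{ij}}w_{ij}$ has orthogonal rows. Normalizing them gives $V$. Under the last hypothesis of (C1), we get $\|V-I\|_F\le(kR_0+O(t))t^2<Rt^2$.

For (C2), the entries with $\kappa_{ij}=2$ are $O(1)$ by hypothesis. Also $V_{ij}/V_{ii}+V_{ji}/V_{jj}=O(t^4)$ and $x_{ij}-V_{ij}/V_{ii}=O(t^4)$. The last line of (7) therefore bounds $w_{g_1g_2}$, then $w_{g_2g_1}$, and then $\eta_g$. The first line bounds the entries with $\kappa_{ij}=3$. So $w=O(1)$ and $\Phi_0(w)=(0,\theta(V),0)+O(t)$. Applying $\Phi_0^{-1}$ proves (C2).

**Step 4: The $\ell_0$ penalty.** Take $a=2R$ and $a_0=2Rp_*$. Apply Lemma A.1 to the constraints (7) and $\theta_e\in S_e$. Include $k$ linearly independent padding columns, so that $Z$ has rank $k$.

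The identity violates only the equation of the receiver $o_1$. If $p(\theta)=p_*$ is solvable, (C1) gives an improving $V$. Conversely, by (C2), an improving $V$ has
$$2R\,|p(\theta)-p_*|\le R+O(t).$$
Since $p(\theta)$ is an integer, $p(\theta)=p_*$.

**Step 5: The $\ell_1$ penalty.** Take $a=1$ and $a_0=0$. Let $\psi_e$ be the piecewise linear interpolant of $x^2$ on $S_e\cup\{\pm6R\}$. Let $\chi$ be the interpolant on $\{0,p_*,\pm6R\}$, with its value at $p_*$ lowered by $1/2$. Extend both linearly.

These functions are convex, nonnegative and zero at $0$. They are therefore positive combinations of functions $(\pm x-\xi)_+$ with $\xi\ge0$. Between consecutive nodes $x_1<x_2$, the interpolant of $x^2$ exceeds it by $(x-x_1)(x_2-x)$. For $|x|\le5R$, this gives
$$\psi_e(x)-x^2\ge\tfrac12\mathrm{dist}(x,S_e),\qquad\chi(x)-x^2\ge\begin{cases}0,&|x-p_*|\ge\frac12,\\-\frac12,&\text{otherwise.}\end{cases}\tag{9}$$

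Let the integer $W\ge1$ bound all $4|\partial p/\partial\theta_e|$ on the cube $|\theta_e|\le5R$. Write $x=\hat w_{o_1o_2}$ and define
$$\begin{aligned}\mathcal J={}&t^{-1}\sum_{\text{equations (7)}}V_{ii}\,|\text{error}|+W\sum_eV_{ii}\psi_e(\theta_e)+V_{o_1o_1}\chi(x)\\&-t^{-4}\Big[W\sum_{i\le m}(1-V_{ii})+2(1-V_{o_1o_1})\Big].\end{aligned}$$
In the first two sums, $i$ is the row of the term. This function has the form required by Lemma A.2.

Suppose that $w=O(1)$. We have $1-V_{ii}=\frac12\sum_{j\neq i}t^{2\kappa_{ij}}w_{ij}^2+O(t^8)$, and (8) holds. So $\mathcal J$ equals its first sum plus
$$W\sum_e\big(\psi_e(\theta_e)-\theta_e^2\big)+\chi(x)-x^2+O(t).\tag{10}$$
If the equation is solvable, (C1) gives $\mathcal J=-\frac12+O(t)$, and Lemma A.2(a) applies.

Now suppose that it is not solvable. Let $\|V-I\|_{\max}\le4Rt^2$ and $\mathcal J(V)<0$. The subtracted term is $O(1)$, so the errors are $O(t)$. Thus (C2) and (10) apply.

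If the explicit part of (10) were negative, (9) would give $\sum_e\mathrm{dist}(\theta_e,S_e)<1/W$ and $|x-p_*|<\frac12$. The nearest $\theta^*\in\prod_eS_e$ would then satisfy
$$|p(\theta^*)-p_*|<\tfrac12+\tfrac14+O(t)<1,$$
so it would be a solution. Hence $\mathcal J(V)\ge-O(t)$, and Lemma A.2(b) applies.

In both cases, the number of columns is $N$ plus a constant depending on $k$. We may take $1/t$ to be an integer with $O_k(b+\log N)$ bits. This gives the stated size and time. ∎

### D.2 Proof of Corollary 4.3

**Part (a).** We use the standard reduction from $c$-Clique to a sum over lists (cf. Abboud et al., 2014). Number the vertices $1,\dots,\nu$. Reserve one digit in base $2\nu+1$ for each ordered pair $(i,j)$ of distinct elements of $[c]$.

- List $i$ has one number per vertex $v$. It has digit $v$ in all places $(i,\cdot)$.
- List $\{i<j\}$ has one number per oriented edge $(v,v')$. It has digit $-v$ at $(i,j)$ and digit $-v'$ at $(j,i)$.

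A choice sums to zero exactly when it describes a clique. Now apply Theorem 4.2 with $G=0$ and $m=c+1$.

**Part (b).** Take an instance from Theorem 4.2, so that $Z$ has rank $k$. Choose a rational $\epsilon>0$ with $(ZZ^\top)^{-1}-\epsilon^2I\succ0$. Write this matrix as $E^\top E$, where $E$ is rational of polynomial size. To do so, take an $LDL^\top$ factorization and write each pivot $a/a'=aa'/a'^2$ as a sum of squares, using the binary expansion of $aa'$.

Stack $\epsilon Z$, $EZ$ and $I-Z^\top(ZZ^\top)^{-1}Z$, and delete the zero rows. The result is a rational matrix $X\in\mathrm{St}(n,r)$. Let $x_0$ be its least nonzero absolute entry. Define
$$f(X')=\langle G_0,X'\rangle+\tfrac L2\|(X'-X)(k+1{:}n,:)\|_F^2 .$$
The block $B=[k]$ has $Q=0$. Every other block has $Q\succeq Lx_0^2I$.

*For $\ell_0$*, take $G_0=0$ and $h=\lambda\|\cdot\|_0$ with $\lambda=\alpha/(2\mu)$. The block $[k]$ gives $\lambda$ times (4). In any other block, a new zero requires $\|V-I\|_F\ge x_0$. So $I$ is optimal there once $Lx_0^4\ge2\lambda kr$.

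*For $\ell_1$*, take $h=\|\cdot\|_1$, and extend $S$ from Lemma A.2(c) to $\bar S\in\partial\|X\|_1$. Choose a symmetric rational $\Lambda$ with
$$\epsilon^2Z\Lambda Z^\top=\epsilon t^{-4}\mathrm{Diag}(\beta)+\alpha I,$$
and put $G_0=X\Lambda-\bar S$. Up to a constant, the block $[k]$ gives $\epsilon\mathcal P$.

In any other block, write $Z'=X(B,:)$. The function $\|VZ'\|_1-\langle\bar S(B,:),VZ'\rangle$ is minimized at $I$. Since $\Lambda$ is symmetric and $V$ is orthogonal,
$$\langle V-I,Z'\Lambda Z'^\top\rangle=-\tfrac12\langle(V-I)^\top(V-I),Z'\Lambda Z'^\top\rangle\ge-\tfrac12\|\Lambda\|_F\|V-I\|_F^2.$$
So $I$ is optimal there once $Lx_0^2\ge\|\Lambda\|_F$.

In both cases, $X$ fails to be a BS$_k$-point exactly when the instance is improvable. ∎

### D.3 Proof of Theorem 4.4

Fix $q$ and $\eta>0$, and apply (F2). For large $k$, put
$$\ell=\lfloor\sqrt k\rfloor,\qquad G=\ell(q-1),\qquad m=k-3G-2,\qquad D=\binom m2.$$
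Split the $\nu$ variables into $D$ groups of size at most $\lceil\nu/D\rceil$.

Place the clauses greedily in an array with $\ell$ rows and $M$ columns, so that no two clauses in a column meet the same group. At any stage, at most $\Delta\nu/\ell$ columns are full. At most $q\Delta\lceil\nu/D\rceil$ columns conflict with the next clause. So we can take $M=\Theta_{q,\Delta}(\nu/\ell)$ for large $\nu$.

For an assignment $x_e$ of group $e$, define $\varphi_e(x_e)\in\{0,1\}^M$. Its $j$-th entry is $1$ exactly when column $j$ contains a clause meeting $e$, and $x_e$ falsifies all literals of that clause in group $e$.

List the groups of each clause as a sequence of length $q$, with repetitions if needed. Define $a_{i,l,e}\in\{0,1\}^M$ to have $j$-th entry $1$ exactly when cell $(i,j)$ holds a clause whose $l$-th group is $e$. Then the $j$-th entry of
$$\sum_{i=1}^{\ell}\prod_{l=1}^q\sum_{e=1}^Da_{i,l,e}\,\varphi_e(x_e)$$
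is the number of violated clauses in column $j$. When expanded, this is a sum of $L=\ell D^q$ products of $2q$ vectors.

Apply Lemma A.3 with these parameters. Define
$$S_e=\{\mathrm{Enc}(\varphi_e(x_e))\}_{x_e},\qquad p(\theta)=\sum_{i=1}^\ell\prod_{l=1}^q\sum_{e=1}^D\mathrm{Enc}(a_{i,l,e})\,\theta_e .$$
This polynomial uses $G$ multiplications. Its values on the lists lie in $[0,L^{O_q(M)}]$. The formula is satisfiable exactly when $p(\theta)=p_*$ is solvable for some integer $p_*$ in this range with $\mathrm{Dec}(p_*)=0$.

We try every such $p_*$ using Theorem 4.2. Each resulting instance has $O(2^{\nu/D})$ columns and bit length $O(\nu)$. There are $2^{O_{q,\Delta}(\nu\log k/\sqrt k)}$ values of $p_*$. Hence
$$\sigma_q\le\eta+O_{q,\Delta}\Big(\frac{\log k}{\sqrt k}\Big)+\frac{\gamma_k}{D}.$$
Let $k\to\infty$, so that $D/\binom k2\to1$, and then let $\eta\to0$. ∎
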